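# Conic constrained distributed optimization on bounded domains: optimal rates without Lagrange multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents on a static or time-varying network minimize a sum of private composite convex functions subject to private conic constraints. The primal-dual methods of Aybat and Yazdandoost Hamedani solve this problem at rate $O(1/K)$ if a primal-dual solution exists, with constants that grow with the multipliers. We remove that hypothesis and improve the rate. Suppose that the problem is feasible, the domain has diameter at most $R$, the smooth terms are $L$-smooth, and the network mixes in $q$ rounds, with these constants known. For every $K$ above a polylogarithmic threshold, our method takes $O(K)$ local steps and $O(qK)$ communication rounds. Its output exceeds the optimal value by at most $LR^2/K^2$, and its normalized infeasibility and consensus violation are at most $5R/K$. No constraint qualification is needed, and neither bound contains a logarithm or a dual quantity. For span methods, both bounds are worst-case optimal up to absolute constants.

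## 1 Introduction

Consider $N$ agents that communicate only with their current neighbors and wish to solve

$$
\Phi^*\triangleq\min_{x\in\mathbb R^n}\Big\{\sum_{i=1}^N \rho_i(x)+f_i(x)\ :\ A_ix-b_i\in\mathcal K_i,\quad i=1,\dots,N\Big\}. \tag{1}
$$

The convex functions $\rho_i,f_i$, the pair $(A_i,b_i)$ and the closed convex cone $\mathcal K_i$ are private to agent $i$.

Aybat and Yazdandoost Hamedani [1] derived two methods for (1) from the algorithm of Chambolle and Pock [2]: DPDA-S for static networks, and DPDA-D for time-varying networks and bounded domains. Their Theorems 2.2 and 3.2 bound suboptimality, infeasibility and consensus violation by $O(1/K)$ after $K$ iterations. DPDA-D needs a number of communication rounds that is superlinear in $K$.

Both theorems assume a primal-dual solution, and their constants are quadratic in the multipliers. An agent cannot check this assumption, because it concerns the data of all agents together. If two private feasible sets barely overlap, the multipliers can be arbitrarily large. If the sets only touch, there may be no multiplier at all.

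**Previous work.** Later papers treat strongly convex objectives [3], and nonlinear private constraints with backtracking [4]. Kovalev et al. [5] obtain optimal communication bounds on time-varying networks for unconstrained Lipschitz objectives, where the Lipschitz constant bounds the consensus multiplier. The bounds of [6] for affine constraints depend on condition numbers of the constraint matrices.

In centralized optimization, accelerated primal-dual methods tuned to the norm of a multiplier $y^*$ have error $O(LR^2/K^2+R\|y^*\|/K)$ [7], and this order is optimal [8]. The methods of [9, 10] need less tuning but still assume that $y^*$ exists. Without multipliers, the penalty methods of [11] take $O(\varepsilon^{-3/2})$ steps to reach objective excess and infeasibility $\varepsilon$.

Closest to our result are level-set methods [12, 13], which solve a sequence of auxiliary problems. In [13] the number of these problems is of order $\min\{(1+\|y^*\|_1)\log(1+\|y^*\|_1),\ \log(1/\varepsilon)\}$.

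**Contribution.** Under Assumptions 1.1 and 1.2 below, we reach objective excess $\varepsilon$ and residual $\delta$ in

$$
O\Big(\sqrt{LR^2/\varepsilon}+R/\delta\Big) \tag{2}
$$

local steps and mixing steps, plus an *additive* polylogarithmic term (Theorem 3.2 and Corollary 3.3). Multipliers need not exist. We know of no published bound of this form without a multiplicative overhead, even for one agent. Section 2 shows that (2) is optimal for span methods, and that without multipliers DPDA-S can be almost as slow as $K^{-1/2}$.

The method follows many penalty parameters at once, at the cost of one. Their trajectories share short primal-dual runs, and each trajectory keeps a run only if the run improves its own Lyapunov bound.

Several tools are borrowed. We use exponential weights [14]. Serving many step sizes with one oracle query is an idea we know from MetaGrad [15]. The inner routine combines acceleration as in [7] with error feedback as in [5]. It queries smoother terms less often, in the spirit of gradient sliding [16].

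**Notation.** From now on $x=[x_i]_{i=1}^N$ stacks the local decisions. Put $\rho(x)=\sum_i\rho_i(x_i)$, $f(x)=\sum_if_i(x_i)$ and $\Phi=\rho+f$. Let $A=\operatorname{diag}(A_i)$, $b=[b_i]$ and $\mathcal K=\prod_i\mathcal K_i$. We write $\mathcal P_S$ and $d_S$ for the projection onto and the distance to a set $S$, and $\mathcal K^\circ$ for the polar cone. The orthogonal projection $\Pi$ subtracts the network average from every block. Define

$$
G(x)=(Ax-b,\ \Pi x),\qquad \mathcal C=\mathcal K\times\{0\},\qquad r(x)=d_{\mathcal C}(G(x))=\|\mathcal P_{\mathcal C^\circ}G(x)\|.
$$

The *residual* $r$ measures both infeasibility and consensus violation:

$$
r(x)^2=\sum_i d_{\mathcal K_i}(A_ix_i-b_i)^2+\|\Pi x\|^2.
$$

Each agent rescales $(A_i,b_i)$ so that $\|A_i\|\le1$, which does not change (1).

**Assumption 1.1.** Each $\rho_i$ is proper, closed and convex, and its domain lies in a compact convex set $\mathcal X_i$, for instance a ball. Each $f_i$ is convex and has an $L$-Lipschitz gradient on $\mathcal X_i$. The set $\mathcal X=\prod_i\mathcal X_i$ has diameter at most $R$. Problem (1) has a feasible point of finite cost. The agents know $L$ and $R$.

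By compactness (1) has a solution, and $x^*$ denotes $N$ stacked copies of it. The number $\Delta\triangleq\Phi^*-\min_x\Phi(x)$ is finite.

In one *local step*, all agents in parallel may evaluate each of the following once: $f_i$, $\nabla f_i$, a proximal map of $\rho_i$, products with $A_i$ and $A_i^\top$, and projections onto $\mathcal K_i$ and $\mathcal X_i$. In one *round*, each agent sends one vector in $\mathbb R^n$, or one scalar, to its current neighbors.

**Assumption 1.2.** The agents know $N$ and an integer $q$ with the following property. In any $q$ consecutive rounds they can apply, blockwise, a matrix $W\in\mathbb R^{N\times N}$ such that

$$
W\mathbf 1=W^\top\mathbf 1=\mathbf 1,\qquad \|W-\mathbf 1\mathbf 1^\top/N\|\le1/4.
$$

We call this a *mixing step*. The matrix may change from step to step.

On a static graph whose Laplacian has condition number $\chi$, Chebyshev acceleration gives $q=O(\sqrt\chi)$ [17]. Time-varying doubly stochastic weights that contract disagreement by $1-1/\chi$ give $q=O(\chi)$. In the model of [1], $s$ rounds average with relative error $N\Gamma\alpha^s$, so $q=\lceil\log(4N\Gamma)/\log(1/\alpha)\rceil$ suffices.

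### 1.1 Preliminary

Our building block is the routine in Fig. 1. It works on the constraint $G(x)\in\mathcal C$ and an objective $\Psi=w\rho+\sum_jh_j$ with $w>0$. Each $h_j$ is convex, separable across agents and $L_j$-smooth on $\mathcal X$. Its gradient is refreshed once every $m_j$ iterations, and we call $m_j$ its *period*.

---

**Figure 1: The inner routine.**

*Input:* a length $T$, a point $z\in\mathcal X$, a pair $y=(\theta,\Pi\mu)$ given through $\theta$ and $\mu$, and $\lambda^0\in\operatorname{range}\Pi$.

Set $c_k=k/(4T)$, $C_k=\sum_{l=1}^kc_l$, $C=C_T=(T+1)/8$ and $x^0=\bar x^0=z$. For $s<t$ write

$$
\tilde x^{s,t}=\big(C_s\bar x^s+(C_t-C_s)x^s\big)/C_t .
$$

For each $j$, cut $\{1,\dots,T\}$ into consecutive groups of length $m_j$, the last possibly shorter. For $k$ in the group $\{s+1,\dots,t\}$ let $g_j^k=\nabla h_j(\tilde x^{s,t})$.

For $k=1,\dots,T$, using one mixing step $W_k$, compute

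$$
\begin{aligned}
\theta^k&=\mathcal P_{\mathcal K^\circ}\big(\theta+C_k(A\tilde x^{k-1,k}-b)\big),\\
\lambda^k&=\lambda^{k-1}+(I-W_k)\big(\mu+C_k\tilde x^{k-1,k}-\lambda^{k-1}\big),\\
x^k&=\operatorname{prox}_{wc_k\rho}\Big(x^{k-1}-c_k\big(\textstyle\sum_jg_j^k+A^\top\theta^k+\lambda^k\big)\Big),\\
\bar x^k&=(C_{k-1}\bar x^{k-1}+c_kx^k)/C_k .
\end{aligned}
$$

*Output:* $\hat x=\bar x^T$, $z^+=x^T$ and $y^+=\mathcal P_{\mathcal C^\circ}\big(y+C\,G(\hat x)\big)$. The second component of $y^+$ is stored through $\mu+C\hat x$.

---

**Theorem 1.1.** *Under Assumptions 1.1 and 1.2, if $\sum_jL_jm_j^3\le T$, then*

$$
C\big(\Psi(\hat x)-\Psi(x^*)\big)+\tfrac12\|z^+-x^*\|^2+\tfrac12\|y^+\|^2\le\tfrac12\|z-x^*\|^2+\tfrac12\|y\|^2+\tfrac12\|\lambda^0-\Pi\mu\|^2. \tag{3}
$$

All proofs are in the appendix.

## 2 Static Network Topology

We first determine what can be expected on a fixed graph. The dual assumption of [1] cannot simply be dropped from the analysis of DPDA-S, even for one agent.

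**Lemma 2.1.** *Let $p\in(0,1)$. Consider minimizing $\rho(x)=-x^p$, with domain $[0,1]$, subject to $x\in\{0\}$. Here DPDA-S reads*

$$
x^{k+1}=\operatorname{prox}_{\tau\rho}(x^k-\tau\theta^k),\qquad\theta^{k+1}=\theta^k+\kappa(2x^{k+1}-x^k).
$$

*Start from $x^0=\theta^0=0$. For any $\tau,\kappa>0$ there is $c>0$ such that $\frac1K\sum_{k=1}^Kx^k\ge cK^{-1/(2-p)}$ for all $K\ge1$.*

A *span method* starts from zero and forms every vector by local steps and by linear combinations of stored or received vectors. The coefficients are arbitrary. Only scalars and vectors in the decision space $\mathbb R^n$ are transmitted. The method of Section 3, started at zero, is of this type. The next result adapts the chain constructions of [18, 19] to our criteria.

**Theorem 2.2.** *Let $L,R>0$, and let the network be a path on $N$ nodes, where $3$ divides $N$. Assumption 1.2 then holds with $q=O(N)$.*

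*(a) For every $k\ge1$ there is an instance of Assumption 1.1 on which the output of any span method with $k$ local steps satisfies $\Phi(x)-\Phi^*\ge LR^2/(32(k+1)^2)$.*

*(b) For every $t\ge N$ there is an instance of Assumption 1.1 on which the output of any span method with $t$ rounds satisfies $r(x)\ge NR/(35t)$.*

With $O(K)$ local steps and $O(qK)$ rounds, the best possible guarantees for span methods are therefore of order $LR^2/K^2$ and $R/K$.

## 3 Dynamic Network Topology

We now attain both orders on every network satisfying Assumption 1.2, static or not. The substitution $x=Rx'$ replaces $L$ by $LR^2$ and $r$ by $r/R$, so we describe the method for $R=1$.

For geometrically decreasing weights $w_0,\dots,w_{J-1}$, we seek points $\bar x_j$ with

$$
w_j\big(\Phi(\bar x_j)-\Phi^*\big)+r(\bar x_j)\le1/K,\qquad j=0,\dots,J-1. \tag{4}
$$

If such a point has a large residual, its cost is below $\Phi^*$. If $w_j$ is small enough, its residual is small. A convex combination of two consecutive points will have both properties.

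Separate runs for the $J$ weights would cost $O(JK)$ steps, and bisection over $j$ would cost $O(K\log J)$. To reach $O(K)$, we keep one *copy* of the state for each weight. Copy $j$ holds an average $\bar x_j$, its accumulated mass $\tau_j$, a proximal center $u_j$ and a score $S_j$. Here $\bar x_j$ and $u_j$ are stacked vectors. The subscript $j$ refers to a copy, and $i$ to an agent.

In each phase the copies share one short run of the inner routine. Sharing causes a computable error $e_j$ in the Lyapunov bound of copy $j$, and these errors have weighted mean zero. A copy with a large error discards the run. Exponential weights then favor the copies that lag behind.

The agents must agree on a few scalars in each phase.

**Lemma 3.1.** *Let Assumption 1.2 hold, and let $U\ge1$ and $\eta\in(0,1)$ be known. Each of the following takes $O(q\log(2NU/\eta))$ rounds.*

*(a) Given $\mu$ with $\|\Pi\mu\|\le U$, compute $\lambda\in\operatorname{range}\Pi$ with $\|\lambda-\Pi\mu\|\le\eta$.*

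*(b) Compute an estimate, identical at all agents and accurate to $\eta$, of a sum of local numbers of modulus at most $U$. The same holds for $\langle\Pi\mu,\Pi\mu'\rangle$ when both vectors have norm at most $U$.*

---

**Figure 2: The multiplier-free method, for $R=1$.**

*Input:* integers $J,K$, an accuracy $\varepsilon>0$ and a point $x^{\rm init}\in\mathcal X$. Set

$$
\beta=\lceil\ln J\rceil,\qquad T=\lceil K/(J\beta)\rceil,\qquad C=(T+1)/8,\qquad\zeta=C/(8K),
$$

$$
w_j=2^{-j}/(K\varepsilon),\qquad m_j=\lfloor2^{j/4}\rfloor,\qquad T_j=\lceil2^{2-j/4}K\rceil\qquad(0\le j<J).
$$

*Initialization.* For each $j$, run Fig. 1 for $T_j$ iterations with $z=x^{\rm init}$, $\theta=0$, $\mu=\lambda^0=0$, weight $w_j$, and the single smooth term $w_jf$ with period 1. Set $\bar x_j=\hat x$, $u_j=z^+$, $\tau_j=(T_j+1)/8$ and $S_j=0$.

*Phase.* Copy $j$ is *active* if $S_j<1$. Repeat the following while some copy is active. All indices range over the active copies.

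1. Let $\pi_j\propto e^{-\beta S_j}$ with $\sum_j\pi_j=1$. Find the unique $w>0$ for which the numbers $\sigma_j=w_j/(w+w_j)$ satisfy $\sum_j\pi_j\sigma_j=1/2$.

2. Put $v_j=\tau_j\mathcal P_{\mathcal C^\circ}G(\bar x_j)$ and
$$
z=2\sum_j\pi_j\sigma_ju_j,\qquad y=2\sum_j\pi_j(1-\sigma_j)v_j.
$$
The second component of $y$ is $\Pi\mu$, where $\mu=2\sum_j\pi_j(1-\sigma_j)\tau_j\bar x_j$. Compute $\lambda^0\in\operatorname{range}\Pi$ with $\frac12\|\lambda^0-\Pi\mu\|^2\le\zeta$.

3. Put $t_j=(1-\sigma_j)C$ and
$$
F_j(x)=w_j\Big[(\tau_j+t_j)f\Big(\frac{\tau_j\bar x_j+t_jx}{\tau_j+t_j}\Big)-\tau_jf(\bar x_j)\Big],\qquad H=2\sum_j\pi_jF_j.
$$
Run Fig. 1 for $T$ iterations from $(z,y,\lambda^0)$, with weight $w$, terms $h_j=2\pi_jF_j/C$ and periods $m_j$.

4. Put $p=z^+-z$, $d=y^+-y$, $Q=\frac12\|y^+\|^2-\frac12\|y\|^2$ and
$$
e_j=F_j(\hat x)-\sigma_jH(\hat x)+(1-2\sigma_j)Q+\sigma_j\langle p,u_j-z\rangle+(1-\sigma_j)\langle d,v_j-y\rangle.
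$$
Agree on $\tilde e_j\in[e_j,e_j+\zeta]$, and set $s_j=\max\{0,\ t_j/K-\tilde e_j-\zeta\}$.

5. If $s_j=0$, leave copy $j$ unchanged. Otherwise update
$$
\bar x_j\leftarrow\frac{\tau_j\bar x_j+t_j\hat x}{\tau_j+t_j},\quad\tau_j\leftarrow\tau_j+t_j,\quad u_j\leftarrow\mathcal P_{\mathcal X}(u_j+\sigma_jp),\quad S_j\leftarrow S_j+s_j.
$$

*Output.* For all $J$ copies, agree on $\tilde r_j\in[r(\bar x_j),\,r(\bar x_j)+1/K]$. Let $j$ be the first index with $\tilde r_j\le3/K$.

- If there is none, return $\bar x_{J-1}$.
- If $j=0$, return $\bar x_0$.
- Otherwise return $\gamma\bar x_{j-1}+(1-\gamma)\bar x_j$, where $\gamma=2/(K\tilde r_{j-1})$.

---

All weights and scores are functions of agreed scalars, so they are the same at every agent.

**Theorem 3.2.** *Let Assumptions 1.1 and 1.2 hold. Let $J\ge2$ and $K\ge J^2\lceil\ln J\rceil$ be integers, and let $\varepsilon>0$ satisfy $\varepsilon\ge LR^2/K^2$. The method in Fig. 2 stops after $O(K)$ local steps and*

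$$
O\big(q\,[K+J^2\log J\,\log(NK)]\big)
$$

*rounds, with absolute implied constants. Its output $x\in\operatorname{dom}\rho$ satisfies*

$$
\Phi(x)-\Phi^*\le\varepsilon,\qquad r(x)\le\max\Big\{5,\ 1+2^{1-J}\frac\Delta\varepsilon\Big\}\frac RK. \tag{5}
$$

**Corollary 3.3.** *Let Assumptions 1.1 and 1.2 hold.*

*(a) Given $\varepsilon,\delta>0$ and a bound $\bar\Delta\ge\Delta$, take $J=2+\lceil\log_2(1+\bar\Delta/\varepsilon)\rceil$. Then $\Phi(x)-\Phi^*\le\varepsilon$ and $r(x)\le\delta$ are reached with*

$$
K=O\Big(\sqrt{LR^2/\varepsilon}+R/\delta+J^2\log J\Big).
$$

*(b) Suppose $L>0$ and no bound on $\Delta$ is known. Take $J=\lfloor K^{1/3}\rfloor$ and $\varepsilon=LR^2/K^2$. There is $K_0=O\big(\log^3(2+\Delta/(LR^2))+\log^4N\big)$ such that, for all $K\ge K_0$, the method uses $O(qK)$ rounds and its output $x^{(K)}$ satisfies*

$$
\Phi(x^{(K)})-\Phi^*\le\frac{LR^2}{K^2},\qquad r(x^{(K)})\le\frac{5R}K.
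$$

*Moreover, $\Phi(x^{(K)})\to\Phi^*$, and every limit point of $x^{(K)}$ is a stacked solution of (1).*

*(c) Suppose in addition that a multiplier exists, that is, some $y^*\in\mathcal C^\circ$ satisfies $\Phi(x)+\langle y^*,G(x)\rangle\ge\Phi^*$ for all $x$. Then for $K\ge K_0$ the outputs in (b) satisfy*

$$
|\Phi(x^{(K)})-\Phi^*|\le\max\{LR^2/K^2,\ 5R\|y^*\|/K\}.
$$

Part (c) is the setting of [1, Theorem 3.2]. The dependence on the multiplier is linear instead of quadratic, although the method never estimates it. The residual bound does not depend on the multiplier, and the communication cost is linear in $K$.

## 4 Concluding Remarks

Without multipliers, our rate for the objective is one-sided. A slightly infeasible point may cost less than $\Phi^*$, and we prove only that this deficit tends to zero.

The methods of [1] keep some advantages. They are simpler, they need no horizon $K$, and they have convergent iterates when a saddle point exists. DPDA-S also allows unbounded domains and locally chosen step sizes. Our method stores $O(J)$ vectors per agent, and it uses values of $f_i$ and projections onto $\mathcal X_i$. We have not optimized its constants, and we do not claim that the additive terms are necessary.

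## 5 Appendix

### 5.1 Proof of Theorem 1.1

Write $D^k=x^k-x^{k-1}$. We use $c_k\le1/4$ and $c_k^2/(2C_k)\le1/(4T)$. All points at which gradients are taken lie in $\mathcal X$. Optimality in the proximal step gives

$$
\begin{aligned}
&wc_k\big(\rho(x^k)-\rho(x^*)\big)+c_k\Big\langle\sum_jg_j^k+A^\top\theta^k+\lambda^k,\ x^k-x^*\Big\rangle\\
&\qquad\le\tfrac12\|x^{k-1}-x^*\|^2-\tfrac12\|x^k-x^*\|^2-\tfrac12\|D^k\|^2.
\end{aligned}\tag{6}
$$

We bound the three parts of the inner product from below.

*Smooth terms.* Fix $j$ and one of its groups $\{s+1,\dots,t\}$. In this paragraph, sums over $k$ run over that group. Let $\ell$ be the linearization of $h_j$ at $\tilde x^{s,t}$. Since $C_t(\bar x^t-\tilde x^{s,t})=\sum_kc_k(x^k-x^s)$, smoothness gives

$$
C_th_j(\bar x^t)\le C_s\ell(\bar x^s)+\sum_kc_k\ell(x^k)+\frac{L_j}{2C_t}\Big\|\sum_kc_k(x^k-x^s)\Big\|^2.
$$

The norm is at most $m_jc_t\sum_k\|D^k\|$, so its square is at most $m_j^3c_t^2\sum_k\|D^k\|^2$. Using $\ell\le h_j$ at $\bar x^s$ and at $x^*$, we obtain

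$$
C_th_j(\bar x^t)-C_sh_j(\bar x^s)-(C_t-C_s)h_j(x^*)\le\sum_kc_k\langle g_j^k,x^k-x^*\rangle+\frac{L_jm_j^3}{4T}\sum_k\|D^k\|^2. \tag{7}
$$

*Conic term.* The function $\varphi=\frac12d_{\mathcal K}^2$ is convex, and its gradient $\mathcal P_{\mathcal K^\circ}$ is 1-Lipschitz. Put $\xi^k=\theta+C_k(A\bar x^k-b)$. Then

$$
\xi^k-\xi^{k-1}=c_k(Ax^k-b),\qquad\theta^k=\nabla\varphi(\xi^k-c_kAD^k).
$$

Linearize $\varphi$ at $\xi^k-c_kAD^k$. Bound $\varphi(\xi^k)$ above by smoothness and $\varphi(\xi^{k-1})$ below by convexity. Since $\langle\theta^k,Ax^*-b\rangle\le0$ and $\|A\|\le1$, this gives

$$
\varphi(\xi^k)-\varphi(\xi^{k-1})\le c_k\langle A^\top\theta^k,x^k-x^*\rangle+\tfrac1{32}\|D^k\|^2. \tag{8}
$$

*Consensus term.* We have $I-W_k=\Pi(I-W_k)=(I-W_k)\Pi$, so $\lambda^k\in\operatorname{range}\Pi$ for all $k$. Define

$$
\nu^k=\Pi(\mu+C_k\bar x^k),\qquad E^k=\nu^k-\lambda^k,\qquad V_k=\tfrac12\|\nu^k\|^2+\tfrac12\|E^k\|^2.
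$$

Fix $k$, and put $a=c_k\Pi x^{k-1}$, $a'=c_k\Pi D^k$ and $e=W_k(E^{k-1}+a)$. The updates read

$$
\lambda^k=\nu^{k-1}+a-e,\qquad\nu^k=\nu^{k-1}+a+a',\qquad E^k=e+a'.
$$

Assumption 1.2 gives $8\|e\|^2\le\|E^{k-1}\|^2+\|a\|^2$. Expanding the squares and applying Young's inequality,

$$
\begin{aligned}
V_k-V_{k-1}-\langle\lambda^k,a+a'\rangle
&=\|a'\|^2+\langle e,a\rangle+2\langle e,a'\rangle+\tfrac12\|e\|^2-\tfrac12\|a\|^2-\tfrac12\|E^{k-1}\|^2\\
&\le3\|a'\|^2+2\|e\|^2-\tfrac14\|a\|^2-\tfrac12\|E^{k-1}\|^2\\
&\le3\|a'\|^2.
\end{aligned}
$$

Since $a+a'=c_k\Pi(x^k-x^*)$, it follows that

$$
V_k-V_{k-1}\le c_k\langle\lambda^k,x^k-x^*\rangle+\tfrac3{16}\|D^k\|^2. \tag{9}
$$

*Summation.* Add (6), (8) and (9) over all $k$, and (7) over all $j$ and all groups. The coefficient of $\|D^k\|^2$ on the right is at most $-\frac12+\frac14+\frac1{32}+\frac3{16}<0$. Convexity gives $C\rho(\hat x)\le\sum_kc_k\rho(x^k)$. Finally, $y+C\,G(\hat x)=(\xi^T,\nu^T)$, so

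$$
\varphi(\xi^T)+V_T\ge\tfrac12\|y^+\|^2,\qquad\varphi(\xi^0)+V_0\le\tfrac12\|y\|^2+\tfrac12\|\lambda^0-\Pi\mu\|^2.
$$

This proves (3). ∎

### 5.2 Proof of Lemma 2.1

Let $\Sigma_k=\sum_{l=1}^kx^l$. Then $\theta^k=\kappa(\Sigma_k+x^k)\le2\kappa\Sigma_k$. The slope of $\rho$ at zero is infinite, so $x^{k+1}>0$. If $k<K$ and $x^{k+1}<1$, optimality gives

$$
p\,(x^{k+1})^{p-1}=\theta^k+(x^{k+1}-x^k)/\tau\le c'\Sigma_K,\qquad c'=2\kappa+1/(\tau x^1).
$$

Hence each of $x^1,\dots,x^K$ is at least $\min\{1,(p/(c'\Sigma_K))^{1/(1-p)}\}$, and so is their mean $\Sigma_K/K$. Rearranging gives $\Sigma_K/K\ge\min\{1,(p/(c'K))^{1/(2-p)}\}$. ∎

### 5.3 Proof of Theorem 2.2

Let $\mathcal X_i$ be the ball of radius $B=R/(2\sqrt N)$ about zero, and let $\rho_i$ be its indicator. Put $a=B/\sqrt n$. For $v\in\mathbb R^n$ with coordinates $v[l]$, define

$$
\psi(v)=(v[1]-a)^2+\sum_{l<n}(v[l]-v[l+1])^2.
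$$

This function vanishes at $a\mathbf 1\in\mathcal X_i$. By the Cauchy–Schwarz inequality,

$$
v[n]=0\quad\Longrightarrow\quad\psi(v)\ge a^2/n=R^2/(4Nn^2). \tag{10}
$$

Projection onto $\mathcal X_i$ does not enlarge the support of a vector.

(a) Take $n=k+1$, $f_i=L\psi/8$ and no conic constraints. Each $f_i$ is $L$-smooth, and $\Phi^*=0$. A local step reaches at most one further coordinate. Thus every output has $x_i[n]=0$, and summing (10) over the agents proves the claim.

(b) Take $f_i=0$, $\mathcal K_i=\{0\}$ and $n=2+\lfloor3t/N\rfloor\le5t/N$. Assign the constraints as follows.

- The first $N/3$ agents have $v[1]=a$ and $(v[l]-v[l+1])/\sqrt2=0$ for even $l<n$.
- The last $N/3$ agents have $(v[l]-v[l+1])/\sqrt2=0$ for odd $l<n$.
- The other agents have no constraints.

The rows of each $A_i$ are orthonormal, and $a\mathbf 1$ is feasible.

Coordinate 1 first becomes nonzero in the first group. Coordinate $l+1$ can become nonzero only after coordinate $l$ has crossed from one group to the other, which takes more than $N/3$ rounds. After $t$ rounds, the average $v$ of the outputs therefore has $v[n]=0$. By (10),

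$$
2r(x)^2\ge\sum_i\|A_iv-b_i\|^2\ge\frac N6\psi(v)\ge\frac{R^2}{24n^2}.
$$

Hence $r(x)\ge R/(7n)\ge NR/(35t)$. ∎

### 5.4 Proof of Lemma 3.1

A product $\bar W$ of $s$ mixing matrices satisfies $\|\bar W-\mathbf 1\mathbf 1^\top/N\|\le4^{-s}$. For (a), take $\lambda=(I-\bar W)\mu$. This vector lies in $\operatorname{range}\Pi$ and is within $4^{-s}\|\Pi\mu\|$ of $\Pi\mu$.

For (b), applying $N\bar W$ to the local numbers gives each agent their sum to within $N^{3/2}U4^{-s}$. If $4^s>N$, every entry of any product of $s$ mixing matrices is positive. Any $sq$ consecutive rounds therefore contain a time-respecting path between every ordered pair of agents. By forwarding maxima for $sq$ further rounds, all agents obtain the largest of their estimates.

For an inner product, first approximate both vectors by (a) to accuracy $\eta/(6U)$. This changes the inner product by at most $\eta/2$. Then sum the local products, each of modulus at most $4U^2$, to accuracy $\eta/2$. ∎

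Shifting an estimate by its error bound gives the one-sided estimates used in Fig. 2. The number $\tilde r_j$ is the square root of an estimate in $[r(\bar x_j)^2,\ r(\bar x_j)^2+K^{-2}]$.

### 5.5 Proof of Theorem 3.2

Take $R=1$. Lemma 5.1 gives an invariant for each copy, and Lemma 5.2 bounds the number of phases. Define

$$
\mathcal E_j=\tau_jw_j\big(\Phi(\bar x_j)-\Phi^*\big)+\tfrac12\tau_j^2r(\bar x_j)^2+\tfrac12\|u_j-x^*\|^2.
$$

**Lemma 5.1.** *After initialization and after every phase, $\mathcal E_j+S_j\le\frac12+\tau_j/K$ for all $j$.*

*Proof.* Since $\varepsilon\ge L/K^2$, we have $w_jL\le2^{-j}K$. The mass $\tau_j$ never decreases, so at all times

$$
w_jLm_j^3\le2^{-j/4}K\le T_j/4\le2\tau_j. \tag{11}
$$

In particular $w_jL\le T_j$, and Theorem 1.1 applies to the initial runs. There $\|y^+\|=\tau_jr(\bar x_j)$, so (3) gives $\mathcal E_j\le\frac12$.

Now consider a phase. The point $z$ is a convex combination of the $u_j$, so it lies in $\mathcal X$. The function $h_j$ is convex and $L_j$-smooth with $L_j=2\pi_jw_jLC/\tau_j$. By (11), $\sum_jL_jm_j^3\le4C\le T$, so Theorem 1.1 applies again.

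The definition of $\sigma_j$ gives

$$
w_jt_j=\sigma_jwC. \tag{12}
$$

Convexity of $f$ implies $F_j(x^*)\le w_jt_jf(x^*)$. By (12) and $\sum_j\pi_j\sigma_j=\frac12$, we get $H(x^*)\le wCf(x^*)$. Put $P=\frac12\|z^+-x^*\|^2-\frac12\|z-x^*\|^2$. Since $C\Psi=H+wC\rho$, inequality (3) yields

$$
H(\hat x)+wC\big(\rho(\hat x)-\Phi^*\big)+P+Q\le\zeta. \tag{13}
$$

Suppose copy $j$ is updated, and mark its new values by primes. We bound the increase of each term of $\mathcal E_j$.

By the definition of $F_j$, convexity of $\rho$ and (12), the first term increases by at most

$$
F_j(\hat x)+\sigma_jwC\big(\rho(\hat x)-\Phi^*\big). \tag{14}
$$

Moreau's decomposition gives $v_j\in\tau_jG(\bar x_j)-\mathcal C$ and $d\in C\,G(\hat x)-\mathcal C$. Since $G$ is affine and $\mathcal C$ is a convex cone,

$$
v_j+(1-\sigma_j)d\in\tau_j'G(\bar x_j')-\mathcal C .
$$

Thus $\tau_j'r(\bar x_j')\le\|v_j+(1-\sigma_j)d\|$, while $\tau_jr(\bar x_j)=\|v_j\|$. As $0<\sigma_j<1$, the second term increases by at most

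$$
(1-\sigma_j)\big(\langle d,v_j\rangle+\tfrac12\|d\|^2\big)=(1-\sigma_j)\big(Q+\langle d,v_j-y\rangle\big). \tag{15}
$$

Projection onto $\mathcal X$ does not increase the distance to $x^*$. The third term therefore increases by at most

$$
\sigma_j\big(\langle p,u_j-x^*\rangle+\tfrac12\|p\|^2\big)=\sigma_j\big(P+\langle p,u_j-z\rangle\big). \tag{16}
$$

Add (14)–(16) and apply (13) multiplied by $\sigma_j$. The unknown quantities $x^*$ and $\Phi^*$ drop out, and

$$
\mathcal E_j'-\mathcal E_j\le e_j+\zeta\le\tilde e_j+\zeta=t_j/K-s_j .
$$

The invariant is preserved. It is also preserved for copies that are not updated. ∎

**Lemma 5.2.** *There are at most $130J\beta$ phases.*

*Proof.* We first check that $\sum_j\pi_je_j=0$. Because $\sum_j\pi_j\sigma_j=\frac12$, the terms $F_j(\hat x)-\sigma_jH(\hat x)$ and $(1-2\sigma_j)Q$ have mean zero. The two inner products have mean zero by the definitions of $z$ and $y$. Also $\sum_j\pi_jt_j/K=C/(2K)=4\zeta$. Hence

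$$
\sum_j\pi_js_j\ge2\zeta. \tag{17}
$$

Call a phase *large* if $s_j>1/\beta$ for some $j$, and *small* otherwise. Scores never decrease, and a copy is inactive after $\beta$ such increments. So there are at most $J\beta$ large phases.

Let $Z=\sum_{j\text{ active}}e^{-\beta S_j}$. This quantity never increases, starts at $J\le e^\beta$, and exceeds $e^{-\beta}$ at the start of every phase. In a small phase, (17) and the inequality $e^{-a}\le1-a/2$ on $[0,1]$ give

$$
Z'\le Z\Big(1-\frac\beta2\sum_j\pi_js_j\Big)\le Ze^{-\beta\zeta}.
$$

The number of small phases is therefore at most $2/\zeta+1=128K/(T+1)+1\le128J\beta+1$. ∎

It remains to verify the accuracy and the cost stated in the theorem.

*Accuracy.* At termination $S_j\ge1$ for every $j$. Apply Lemma 5.1 and the inequality $\frac12a^2\ge a-\frac12$ with $a=\tau_jr(\bar x_j)$. Dividing by $\tau_j$ gives (4). There are three cases for the output.

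If the selected index is $j=0$, then $r(\bar x_0)\le3/K$ and $\Phi(\bar x_0)-\Phi^*\le1/(Kw_0)=\varepsilon$.

If the selected index is $j\ge1$, then $\tilde r_{j-1}>3/K$, so $0<\gamma<1$. From (4) and $w_{j-1}=2w_j$,

$$
w_{j-1}\big(\Phi(\bar x_{j-1})-\Phi^*\big)\le2/K-\tilde r_{j-1},\qquad w_{j-1}\big(\Phi(\bar x_j)-\Phi^*\big)\le2/K .
$$

Convexity of $\Phi$ and $r$ then gives

$$
w_{j-1}\big(\Phi(x)-\Phi^*\big)\le2/K-\gamma\tilde r_{j-1}=0,\qquad r(x)\le\gamma\tilde r_{j-1}+3/K=5/K .
$$

If no index is selected, then $r(\bar x_{J-1})>2/K$. By (4), $\Phi(\bar x_{J-1})\le\Phi^*$ and

$$
r(\bar x_{J-1})\le1/K+w_{J-1}\Delta=(1+2^{1-J}\Delta/\varepsilon)/K .
$$

Thus (5) holds in all cases.

*Local steps.* Initialization takes $\sum_jT_j\le26K+J$ iterations. Since $T\le2K/(J\beta)$, the phases take at most $260K$ iterations in total. One gradient of $h_j$ costs one gradient of $f$, so a phase uses at most

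$$
\sum_j\lceil T/m_j\rceil\le13T+J
$$

gradients. Steps 2, 4 and 5 add $O(J)$ local steps per phase, and the output rule adds $O(J)$. The total is $O(K+J^2\beta)=O(K)$.

*Rounds.* Each inner iteration uses one mixing step. All other communication consists of $O(J^2\beta)$ calls to Lemma 3.1. Since $\zeta\ge1/(32K)$, the required accuracies are bounded below by an inverse polynomial in $K$. We check that the magnitudes are polynomial in $K$ as well.

During the first $130J\beta$ phases, $\tau_j=O(K)$. On $\mathcal X$ we have $r(x)\le\|G(x)-G(x^*)\|\le\sqrt2$. Hence $v_j$ and $y$ have norm $O(K)$. So does $y^+$, because $\|y^+\|\le\|y\|+Cr(\hat x)$. The vectors $p$ and $u_j-z$ have norm at most 1.

For the function values, (12) gives the identity

$$
F_j-\sigma_jH=(F_j-w_jt_jf)-2\sigma_j\sum_l\pi_l(F_l-w_lt_lf),
$$

which holds agent by agent. By convexity and smoothness, each agent's part of $(F_l-w_lt_lf)(\hat x)$ lies in $[-w_lt_lL/2,\ 0]$. Moreover $w_lt_lL\le KC=O(K^2)$.

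Each call therefore takes $O(q\log(NK))$ rounds, which gives the stated total. ∎

### 5.6 Proof of Corollary 3.3

(a) Take $K=\big\lceil\max\{\sqrt{LR^2/\varepsilon},\ 5R/\delta,\ J^2\lceil\ln J\rceil\}\big\rceil$ in Theorem 3.2. The maximum in (5) equals 5.

(b) For $K\ge8$ we have $J\ge2$ and $J^2\lceil\ln J\rceil\le J^3\le K$. The maximum in (5) equals 5 once $2^J\ge\Delta K^2/(LR^2)$. The additive term in the round count is $O(qK^{2/3}\log K\log(NK))$, which is $O(qK)$ once $K\ge\log^4N$. Both conditions hold for all $K\ge K_0$, with $K_0$ of the stated order.

The outputs lie in the compact set $\mathcal X$. Every limit point has zero residual and, by lower semicontinuity, cost at most $\Phi^*$. It is therefore optimal. Lower semicontinuity along convergent subsequences also gives $\liminf_K\Phi(x^{(K)})\ge\Phi^*$.

(c) Since $y^*\in\mathcal C^\circ$, Moreau's decomposition gives $\langle y^*,G(x)\rangle\le\|y^*\|\,r(x)$. Thus $\Phi(x)-\Phi^*\ge-\|y^*\|\,r(x)$, and the claim follows from (b). ∎
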